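# A Cube-Root Law for Learning Latent Tree Graphical Models in Relative Frobenius Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2013) estimate a latent tree model with $O$ observed variables by approximating its probability table in Frobenius norm. They sketch an error bound of the form $c^O m^{-1/2}$ for $m$ samples, and leave open whether the exponential factor is real. We show that it is unavoidable when the error is measured relative to the norm of the table.

Consider any trivalent tree, $n$ observed states, $8\le k\le n$ hidden states, and linker matrices whose $k$-th singular values exceed a sufficiently small inverse polynomial threshold. Up to polynomial and logarithmic factors, the minimax relative error is $\min\{1,n^{O/6}m^{-1/2}\}$. The sample complexity is therefore the cube root of the size of the table. Without conditioning it is the square root.

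The spectral approach can cost exponentially more. On certain trees, with $k\ge9$ and the same conditioning, relaxing the model to hierarchical rank $k$ raises the base from $n^{1/6}$ to at least $n^{1/5}$. On two-state chains, estimators that use only consecutive triple marginals have base at least $n^{1/4}$. Finally, we examine the decomposition of Song et al., run from left to right on a chain. It fails on a mixture of two coins up to exponentially large sample sizes, and with exact input it can exceed its stated approximation guarantee by an exponential factor.

## 1. Introduction

Nonsingular latent tree models can be learned in total variation from polynomially many samples (Mossel & Roch, 2006). Spectral algorithms estimate such models from marginals of at most three variables (Hsu et al., 2009; Parikh et al., 2011; Foster et al., 2012). Song et al. (2013) interpreted these algorithms as hierarchical low rank approximation in Frobenius norm, and derived a new estimator from that objective. Tree tensor networks have since been developed into general density estimators, fitted by least squares or by sketching (Grelier et al., 2019; Tang et al., 2022; Peng et al., 2023).

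The statistical cost of the Frobenius objective was left open. Section 5.3 of Song et al. sketches an error that grows like $c^Om^{-1/2}$, and reports that the experiments showed no such growth. In absolute terms there is no obstacle, since the empirical table has mean squared error at most $1/m$. But the table itself can have norm as small as $n^{-O/2}$, and then even the zero tensor has exponentially small absolute error. We therefore ask how many samples are needed for an error that is small compared with the norm of the table. We know of no earlier lower bound for this problem.

Our first contribution is the exact exponential rate. With inverse polynomial conditioning, maximum likelihood has relative error $n^{O/6}m^{-1/2}$ up to polynomial and logarithmic factors (Theorem 6). No estimator does better when $8\le k\le n$ and the conditioning threshold is a small enough inverse polynomial (Theorem 2). For a constant threshold, the base in our lower bound tends to $n^{1/6}$ as the threshold tends to zero. Both bounds hold on every trivalent tree.

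Our second contribution measures what the spectral viewpoint gives up. Replacing latent tree models by probability tables of hierarchical rank $k\ge 9$ makes the problem exponentially harder on some trees, under the same conditioning (Theorem 9). On two-state chains, so does discarding everything except the consecutive triple marginals (Theorem 10).

Our third contribution concerns the least squares linkers of Song et al., computed from left to right on a chain. They fail at exponential sample sizes on a model that the algorithm of Hsu et al. learns in total variation from polynomially many samples (Theorem 11). They also violate Theorems 4 and 5 of Song et al. by an exponential factor (Theorem 12). The closest earlier negative result is due to Kulesza et al. (2014), who showed that the classical spectral algorithm can make large errors after dropping arbitrarily small singular values. Fahrbach & Ghadiri (2025) proved that the linear approximation factor of the higher-order SVD is tight.

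## 2. Background

**Latent tree models.** Throughout, $\mathcal T$ is a tree with $O\ge8$ leaves whose other nodes have degree three. The leaves are observed and have $n$ states. The other nodes are hidden and have $k$ states, where $2\le k\le n$. A *chain* is a tree whose hidden nodes form a path, as in a non-homogeneous hidden Markov model.

A model consists of a distribution at a hidden root and a column-stochastic conditional probability table (CPT) on each edge. Let $\mathcal L(\mathcal T,k)$ be the set of resulting distributions $\mathcal P$ of the leaves. Each edge splits the leaves into two sides, and so defines a matricization of $\mathcal P$. Let $\mathcal H(\mathcal T,k)$ be the set of tensors for which all these matricizations have rank at most $k$. It contains $\mathcal L(\mathcal T,k)$.

**Linkers.** Write $P_{i;j}$ for the joint table of leaves $i$ and $j$. A distribution is *$\sigma$-conditioned* if every edge separates some pair $i,j$ with $\sigma_k(P_{i;j})\ge\sigma$. These are the matrices that spectral algorithms invert. Let $\mathcal L(\mathcal T,k,\sigma)$ and $\mathcal H(\mathcal T,k,\sigma)$ be the sets of $\sigma$-conditioned distributions in the two classes.

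**Notation.** The symbol $\|\cdot\|$ denotes the Frobenius norm, and $\|\cdot\|_1$ the sum of absolute entries. The Hellinger distance is $h(\mathcal P,\mathcal Q)=\|\sqrt{\mathcal P}-\sqrt{\mathcal Q}\|$. It satisfies $h^2\le\|\mathcal P-\mathcal Q\|_1\le2h$. We write $e_a$ for a point mass and $u$ for the uniform distribution on $n$ symbols. The letters $c,C$ denote positive absolute constants.

**Risk.** For a class $\mathcal C$, let $R_m(\mathcal C)$ be the infimum of those $\epsilon$ for which some estimator $\widehat{\mathcal Q}$, using $m$ independent samples, satisfies
$$\Pr\big[\|\widehat{\mathcal Q}-\mathcal P\|\le\epsilon\|\mathcal P\|\big]\ge\tfrac34\qquad\text{for all }\mathcal P\in\mathcal C .$$
The estimator may return any tensor and use any amount of computation. The zero tensor shows that $R_m\le1$. Our minimax lower bounds use Le Cam's two-point method (see Tsybakov, 2009).

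**Lemma 1** *Let $\mathcal P,\mathcal P'\in\mathcal C$ and $\rho=\|\mathcal P'-\mathcal P\|/\|\mathcal P\|$. If the laws of the estimator's input under $\mathcal P$ and $\mathcal P'$ have total variation distance below $1/2$, then the risk is at least $\frac13\min\{1,\rho\}$. The hypothesis holds whenever $m\,\chi^2(\mathcal P',\mathcal P)\le 2/3$, where $\chi^2(\mathcal P',\mathcal P)=\sum(\mathcal P'-\mathcal P)^2/\mathcal P$.*

**Proof** If an estimator succeeds with probability $3/4$ under both distributions, then one of its outputs is accurate for both. Hence $\rho\|\mathcal P\|\le\epsilon(\|\mathcal P\|+\|\mathcal P'\|)\le\epsilon(2+\rho)\|\mathcal P\|$. For the last claim, the total variation distance between the $m$-fold products is at most $\frac12\sqrt{(1+\chi^2)^m-1}<\frac12$. ■

## 3. Lower Bound for Conditioned Models

**Theorem 2** *Let $8\le k\le n$ and $0<\sigma\le(540n)^{-2}$. For every tree $\mathcal T$ and every $m\ge1$,*
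$$R_m(\mathcal L(\mathcal T,k,\sigma))\ \ge\ \frac13\min\Big\{1,\ \frac ck\,e^{-340n^2\sqrt\sigma\,O}\,\frac{n^{O/6}}{\sqrt m}\Big\}.$$

The idea is to build a model of norm about $n^{-O/3}$ with a special transition probability $\theta$. Raising $\theta$ adds mass about $\theta n^{-O/6}$ to a single string, which is a large change in relative Frobenius norm.

The same transition also creates other unusual strings, and these would normally reveal $\theta$. We hide them with a masking state. It reproduces each unusual pattern with roughly the *square* of the probability that the pattern has after the special transition. Squaring leaves enough mass to bound the Fisher information about $\theta$, but not enough to raise the order of the norm.

### 3.1. Construction

**Blocks.** Choose a hidden node whose three branches each contain at most $O/2$ leaves. Let $e^*$ be the edge leading to its largest branch. Call that branch the left side and the rest of the tree the right side. Their numbers of leaves satisfy $O/3\le\ell\le O/2$ and $r=O-\ell$.

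To *split* a branch with at least $O/3$ leaves, take a lowest node in it that has at least $O/3$ leaves below it, and declare its two child subtrees to be blocks. Split the left branch. Split the second largest branch if it has more than $O/3$ leaves, and otherwise make it a block. Make the smallest branch a block.

This gives $J\le5$ disjoint blocks, at most three of them on the right, each with at most $O/3$ leaves. Put
$$c_L=\frac\ell2-\frac O6,\qquad c_R=\frac r2-\frac O6,\qquad\text{so that}\quad 0\le c_L\le c_R,\quad c_L+c_R=\frac O6 .$$
On side $S\in\{L,R\}$, let $W_S$ and $f_S$ be the numbers of leaves inside and outside the blocks. By construction,
$$f_L,\ f_R\ \le\ \ell-O/3\ =\ 2c_L\ \le\ O/6. \tag{1}$$
If block $i$ lies on side $S$ and has $w_i$ leaves, set $a_i=\frac12n^{-c_Sw_i/W_S}$.

**Transitions.** We use the hidden states $1,\dots,J$ and three further states $\alpha,\beta,\mu$. Any remaining states are idle. The root is the left endpoint of $e^*$, and its state is uniform. A hidden node copies the state of its parent, with these exceptions:

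- On $e^*$, state $\alpha$ becomes $\beta$ with probability $\theta\in[0,\frac12]$.
- On the edge into a left block $i$, state $\alpha$ becomes $i$ with probability $a_i$.
- On the edge into a right block $i$, state $\beta$ becomes $i$ with probability $a_i$.
- On the edge into any block $i$, state $\mu$ becomes $i$ with probability $a_i^2$.

If a block is a single leaf, its transition is composed with the emission defined next.

**Emissions.** At each leaf we declare one or two states *hot*. In block $i$ the hot state is $i$. Outside the blocks, the hot states are $\alpha,\mu$ on the left and $\beta,\mu$ on the right.

Identify the hidden states with $k$ of the $n$ symbols. Put $z_j=i$ if leaf $j$ is in block $i$, and $z_j=\mu$ otherwise. Let $\tau=270n\sqrt\sigma\le\frac12$. State $a$ emits at leaf $j$ according to
$$(1-\tau)e_{z_j}+\tfrac\tau2(u+e_a)\ \ \text{if $a$ is hot},\qquad (1-\tau)u+\tfrac\tau2(u+e_a)\ \ \text{otherwise}. \tag{2}$$

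Let $\mathcal P_\theta$ be the resulting table. Let $\mathcal S_a$ be the law of the leaves given root state $a$ and no change on $e^*$. Let $\mathcal S_*$ be their law given the change from $\alpha$ to $\beta$. Then
$$\mathcal P_0=\frac1k\sum_a\mathcal S_a,\qquad \mathcal P_\theta=\mathcal P_0+\frac\theta k(\mathcal S_*-\mathcal S_\alpha).$$

### 3.2. Proof of Theorem 2

**Conditioning.** Let $E$ be an emission matrix and $y=Ex$. Let $s$ be the sum of the entries of $x$, and $s_h$ the sum over the hot states. Then $|s|\le\|y\|_1$, and
$$y':=y-(1-\tfrac\tau2)su=\tfrac\tau2x+(1-\tau)s_h(e_{z_j}-u).$$
There are at most two hot symbols, one of them is $z_j$, and $n\ge8$. Summing this identity over the hot symbols therefore gives $(1-\tau)|s_h|\le\frac43\|y'\|_1$. Hence
$$\tfrac\tau2\|x\|_1\le\tfrac{11}3\|y'\|_1\le\tfrac{22}3\|y\|_1,\qquad\text{so}\qquad\|Ex\|_1\ge\tfrac\tau{15}\|x\|_1 .$$

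Each exceptional transition moves at most half of the mass of some states to one other state, which itself stays fixed. Its inverse therefore has $\ell_1$ operator norm at most $3$. A path from the root to a leaf crosses at most two exceptional edges. So every hidden state has marginal probability at least $1/(4k)$, and the CPT of a leaf given any ancestor has $k$-th singular value at least $\tau/(135\sqrt n)$.

Factoring $P_{i;j}$ through the lowest common ancestor gives, for every pair of leaves,
$$\sigma_k(P_{i;j})\ge\frac{\tau^2}{135^2\,n\cdot4k}\ge\sigma .$$

**The norm of $\mathcal P_0$.** Condition on the root state and on the set of blocks entered in their hot state. This writes each $\mathcal S_a$ as a mixture of at most $32$ product distributions.

An emission that is not hot has squared norm at most $(1+n\tau)/n$. A component with $t$ hot leaves therefore has norm at most $e^{n\tau O/2}n^{-(O-t)/2}$. We claim that its weight in $\mathcal S_a$ is at most
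$$n^{O/6-t/2}. \tag{3}$$
For the states $1,\dots,J$ and the idle states, this holds because $t\le O/3$. For the other three states, let $x,y\in[0,1]$ be the fractions of left and right block leaves that are hot.

For $\alpha$, the weight is at most $n^{-c_Lx}$ and $t=f_L+xW_L$. We need $c_Lx\ge t/2-O/6$. This inequality is affine in $x$. It holds at $x=0$ by (1), and with equality at $x=1$. The argument for $\beta$ is the same.

For $\mu$, the weight is at most $n^{-2c_Lx-2c_Ry}$ and $t=f_L+f_R+xW_L+yW_R$. We need $2c_Lx+2c_Ry\ge t/2-O/6$, and it suffices to check the four corners. Each follows from (1) and $c_L\le c_R$:

| $(x,y)$ | $2c_Lx+2c_Ry$ | $t/2-O/6$ |
|---|---|---|
| $(0,0)$ | $0$ | $(f_L+f_R)/2-O/6$ |
| $(1,0)$ | $2c_L$ | $c_L+f_R/2$ |
| $(0,1)$ | $2c_R$ | $c_R+f_L/2$ |
| $(1,1)$ | $O/3$ | $O/3$ |

This proves (3), and hence
$$\|\mathcal P_0\|\le32\,e^{n\tau O/2}\,n^{-O/3}. \tag{4}$$

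**The effect of $\theta$.** Evaluate the tables at the string $z=(z_j)$. Both $\mathcal S_*$ and $\mathcal S_\alpha$ are products across $e^*$, with the same left factor. At $z$, the right factor of $\mathcal S_*$ is at least $\frac18n^{-c_R}2^{-r}$, and that of $\mathcal S_\alpha$ is at most $n^{-r}$.

Since $c_R\le r/4$, $r\ge4$ and $n\ge8$, we have $\mathcal S_*(z)\ge2\mathcal S_\alpha(z)$. Therefore
$$\|\mathcal S_*-\mathcal S_\alpha\|\ge\tfrac12\mathcal S_*(z)\ge\tfrac12(1-\tau)^O\prod_ia_i\ge2^{-6}e^{-2\tau O}n^{-O/6}. \tag{5}$$

**The mask.** Write $\mathcal S_*=\sum_Ip_I\mathcal F_I$ and $\mathcal S_\mu=\sum_Iq_I\mathcal G_I$, where $I$ is the set of hot blocks and $\mathcal F_I,\mathcal G_I$ are product distributions.

These two products have the same hot leaves. By (2), their factors at any leaf differ by $\frac\tau2(e_a-e_b)$ for some states $a,b$, and all entries of the factors are at least $\tau/(2n)$. So the factors have $\chi^2$ divergence at most $n\tau$. By Cauchy–Schwarz,
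$$\sum\frac{\mathcal S_*^2}{\mathcal S_\mu}\le\sum_I\frac{p_I^2}{q_I}\sum\frac{\mathcal F_I^2}{\mathcal G_I}\le e^{n\tau O}\prod_{i=1}^J\Big(\frac{a_i^2}{a_i^2}+\frac{(1-a_i)^2}{1-a_i^2}\Big)\le2^Je^{n\tau O}. \tag{6}$$
Since $\mathcal P_0\ge\mathcal S_\mu/k$ and $\mathcal P_0\ge\mathcal S_\alpha/k$, we obtain $\chi^2(\mathcal P_\theta,\mathcal P_0)\le33\,\theta^2e^{n\tau O}/k$.

**Conclusion.** Take $\theta=e^{-n\tau O/2}/(3\sqrt m)$. Then $m\chi^2\le2/3$. By (4) and (5),
$$\frac{\|\mathcal P_\theta-\mathcal P_0\|}{\|\mathcal P_0\|}\ge\frac{e^{-(n+2)\tau O}\,n^{O/6}}{6144\,k\sqrt m}.$$
Finally, $(n+2)\tau\le340n^2\sqrt\sigma$, and Lemma 1 applies. ■

## 4. Matching Upper Bound

We bound the relative error by the Hellinger distance in two ways. One bound is good when $\|\mathcal P\|$ is large, and the other when it is small. They meet at $\|\mathcal P\|=n^{-O/3}$, the scale that appears in (4).

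### 4.1. Hellinger Error and Identifiability

The next two lemmas are standard in substance, and we prove them for completeness. The first is a bracketing argument (Wong & Shen, 1995). The second is a quantitative identifiability statement (Chang, 1996; Mossel & Roch, 2006; Bhaskara et al., 2014).

**Lemma 3** *Let $\mathcal C$ be $\mathcal L(\mathcal T,k)$ or $\mathcal L(\mathcal T,k,\sigma)$, and let $\mathcal P\in\mathcal C$. With probability at least $3/4$, a maximum likelihood estimator $\widehat{\mathcal Q}$ over $\mathcal C$ satisfies $h(\mathcal P,\widehat{\mathcal Q})^2\le Cn^2O\log(nOm)/m$.*

**Proof** Both classes are compact, so the estimator exists. Given a model, round every parameter up to a multiple of $1/(4nOm)$ and sum out the hidden variables. The resulting tensor $\mathcal E$ dominates the model's table and has total mass at most $(1+\frac1{4Om})^{2O}\le1+\frac1m$. There are at most $\Lambda=(4nOm+1)^{2On^2}$ such envelopes.

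For a fixed envelope and samples $x^1,\dots,x^m$, Markov's inequality gives
$$\Pr\Big[\prod_t\mathcal E(x^t)\ge\prod_t\mathcal P(x^t)\Big]\le\Big(\sum\sqrt{\mathcal E\mathcal P}\Big)^m\le\exp\Big(\frac12-\frac m2\|\sqrt{\mathcal E}-\sqrt{\mathcal P}\|^2\Big).$$
The envelope of $\widehat{\mathcal Q}$ satisfies the event on the left. By a union bound, with probability at least $3/4$ it has $\|\sqrt{\mathcal E}-\sqrt{\mathcal P}\|^2\le(1+2\log(4\Lambda))/m$. It also has $\|\sqrt{\mathcal E}-\widehat{\mathcal Q}^{1/2}\|^2\le\|\mathcal E-\widehat{\mathcal Q}\|_1\le1/m$. The triangle inequality finishes the proof. ■

**Lemma 4** *Consider models with tables $\mathcal P,\mathcal Q\in\mathcal L(\mathcal T,k,\sigma)$, rooted at the same hidden node, and let $\eta=\|\mathcal P-\mathcal Q\|_1$. Every hidden state has marginal probability at least $\sigma$. After relabeling hidden states, the two root distributions and all corresponding CPT columns differ by at most $(k/\sigma)^C\eta$ in $\ell_1$ norm.*

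**Proof** Write $\lesssim$ for an inequality up to a factor $(k/\sigma)^C$. We may assume that $\eta$ is below any fixed power of $\sigma/k$, since the last claim is trivial otherwise.

Fix a hidden node with marginal $\pi$, and one of its branches. Take a linker pair $i,j$ for the edge into this branch, with $i$ inside the branch. Then $P_{i;j}=U_i\operatorname{diag}(\pi)U_j^\top$, where $U_i,U_j$ are the CPTs of the two leaves given the node.

Deleting state $a$ makes the rank less than $k$ and changes the matrix by at most $\pi_a$ in spectral norm. So $\pi_a\ge\sigma$. Also $\sigma_k(U_i)\ge\sigma$, because the remaining factor has spectral norm at most one.

Let $U$ be the CPT of all leaves in the branch given the node. Marginalizing to leaf $i$ and applying $U_i^\dagger$ gives a left inverse $U^-$ with $\ell_1$ operator norm at most $\sqrt k/\sigma$. In particular, distinct columns of $U$ are at least $\sigma/\sqrt k$ apart.

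Using all three branches, write
$$\mathcal P=\sum_a\pi_a\,U_a\otimes V_a\otimes W_a,\qquad\mathcal Q=\sum_b\pi'_b\,U'_b\otimes V'_b\otimes W'_b,$$
where subscripts now index columns. Apply row $b$ of $(W')^-$ to the third mode. This gives a diagonal matrix $D$ with
$$\|\pi'_bU'_bV_b'^\top-UDV^\top\|_1\lesssim\eta .$$

Applying $U^-$ and $V^-$ shows that $D$ is within $\lesssim\eta$ of a matrix of rank at most one. So all its diagonal entries except one, say $D_{aa}$, have size $\lesssim\eta$. Thus $\|\pi'_bU'_bV_b'^\top-D_{aa}U_aV_a^\top\|_1\lesssim\eta$. Summing all entries gives $|\pi'_b-D_{aa}|\lesssim\eta$. Taking marginals then gives $\|U'_b-U_a\|_1\lesssim\eta$ and $\|V'_b-V_a\|_1\lesssim\eta$.

Since the columns of $U$, and those of $U'$, are separated, the map $b\mapsto a$ is a bijection determined by $U$ and $U'$ alone. Exchanging the second and third branches shows that the same bijection matches $W'$ with $W$. Relabel every hidden node in this way. This already proves the claim for the emissions.

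At an edge between hidden nodes, the matricization of $\mathcal P$ is $FZG^\top$, where $Z$ is the joint table of the two endpoints. Each column of $F$ or $G$ is a tensor product of two branch columns. Hence $F$ and $G$ have left inverses of norm $\lesssim1$, and their columns are within $\lesssim\eta$ of those for $\mathcal Q$. It follows that $\|Z-Z'\|_1\lesssim\eta$. Taking marginals gives the claim for the root. Dividing by marginals, which are at least $\sigma$, gives it for the transitions. ■

### 4.2. From Hellinger Distance to Frobenius Norm

**Theorem 5** *For any two distributions $\mathcal P,\mathcal Q$, with $N=\|\mathcal P\|$,*
$$\min\{1,\|\mathcal P-\mathcal Q\|/N\}\le3N^{-1/2}\,h(\mathcal P,\mathcal Q). \tag{7}$$
*If both belong to $\mathcal L(\mathcal T,k,\sigma)$, then also*
$$\min\{1,\|\mathcal P-\mathcal Q\|/N\}\le(nO/\sigma)^C\,n^{O/2}N\,h(\mathcal P,\mathcal Q). \tag{8}$$

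**Proof** Every entry of $\sqrt{\mathcal P}+\sqrt{\mathcal Q}$ is at most $2\sqrt N+h$. So $\|\mathcal P-\mathcal Q\|\le h(2\sqrt N+h)$, which implies (7).

For (8), let $\delta\le2(k/\sigma)^Ch$ be the parameter error from Lemma 4, and put
$$y=32\,O\sqrt n\,\sigma^{-2}\,\delta\,n^{O/2}N .$$
It suffices to prove that $\|\mathcal P-\mathcal Q\|\le yN$ when $y\le1$.

Pass from $\mathcal P$ to $\mathcal Q$ by replacing one parameter table at a time, which takes fewer than $2O$ steps. Each step changes the joint law by at most $\delta$ in $\ell_1$ norm. Since $n^{O/2}N\ge1$, we have $2O\delta\le\sigma/2$. So in every intermediate model, all hidden states have marginal probability at least $\sigma/2$.

Let $\mathcal G$ be an intermediate table. Suppose that the next step changes an edge between hidden nodes, with $\ell$ and $r$ leaves on its two sides. Let $F_a$ be the law of the first side given state $a$ at its endpoint, and define $G_b$ likewise for the second side. The change is a linear combination of the tensors $F_a\otimes G_b$, with coefficients of total absolute value at most $\delta$.

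Entrywise, $\mathcal G$ dominates $\frac\sigma2F_a\otimes\nu$ for some distribution $\nu$ on $n^r$ points, and $\|\nu\|\ge n^{-r/2}$. The same argument applies to the other side. Therefore
$$\|F_a\|\le\frac2\sigma n^{r/2}\|\mathcal G\|,\qquad\|G_b\|\le\frac2\sigma n^{\ell/2}\|\mathcal G\| .$$
So this step has norm at most $4\delta\sigma^{-2}n^{O/2}\|\mathcal G\|^2$.

By the first of these inequalities with $r=1$, changing an emission costs at most $2\delta\sigma^{-1}\sqrt n\|\mathcal G\|$. Changing the root distribution costs at most $2\delta\sigma^{-1}\|\mathcal G\|$. Since $n^{O/2}\|\mathcal G\|\ge1$, every kind of step costs at most
$$4\sqrt n\,\sigma^{-2}\delta\,n^{O/2}\|\mathcal G\|^2 .$$
While $\|\mathcal G\|\le2N$, this is at most $yN/(2O)$. By induction, every intermediate table stays within $yN\le N$ of $\mathcal P$, and so does $\mathcal Q$. ■

### 4.3. Sample Complexity

**Theorem 6** *For every tree, $2\le k\le n$, $0<\sigma\le1$ and $m\ge2$,*
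$$R_m(\mathcal L(\mathcal T,k,\sigma))\le(nO/\sigma)^C\,n^{O/6}\sqrt{\frac{\log m}{m}} .$$
*When the right side is below one, maximum likelihood over this class attains the bound.*

**Proof** For every $N>0$ we have $\min\{N^{-1/2},n^{O/2}N\}\le n^{O/6}$. Combine Theorem 5 with Lemma 3. ■

**Corollary 7** *Let $8\le k\le n$, $0<\sigma\le(540n^2O)^{-2}$ and $0<\epsilon\le1/4$. On every tree, the number of samples needed for relative error $\epsilon$ on $\mathcal L(\mathcal T,k,\sigma)$ is $n^{O/3}/\epsilon^2$, up to factors polynomial in $n$, $O$, $1/\sigma$ and $\log(1/\epsilon)$.*

**Proof** The exponential factor in Theorem 2 is at least $1/e$. Solve the bounds of Theorems 2 and 6 for $m$. ■

Conditioning is what makes the cube root possible. Without it, the sample complexity is the square root of the table size.

**Theorem 8** *For every tree, $2\le k\le n$ and $m\ge2$,*
$$\frac13\min\Big\{1,\frac{n^{O/4}}{8\sqrt m}\Big\}\le R_m(\mathcal L(\mathcal T,k))\le(nO)^Cn^{O/4}\sqrt{\frac{\log m}m}.$$

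**Proof** The upper bound follows from (7), Lemma 3 and $N\ge n^{-O/2}$.

For the lower bound, compare the mixtures $(1-t)u^{\otimes O}+te_1^{\otimes O}$ at $t=t_0:=n^{-O/2}$ and at $t=t_0+\theta$, where $\theta=\frac12\sqrt{t_0/m}$. Their $\chi^2$ divergence is at most that of the mixing weights, which is at most $2\theta^2/t_0=1/(2m)$. The first table has norm at most $2t_0$, and the two tables differ by at least $\theta/2$. Apply Lemma 1. ■

## 5. Analysis of the Spectral Approach

### 5.1. The Hierarchical Low Rank Relaxation

Spectral algorithms use a latent tree model only through the ranks of its matricizations and the conditioning of its linkers. These two properties do not suffice for the rate of Theorem 6.

**Theorem 9** *Let $9\le k\le n$ and $0<\sigma\le(540n)^{-2}$. Suppose that $\mathcal T$ has a central node whose three branches each consist of two subtrees with $O/6$ leaves. Then*
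$$R_m(\mathcal H(\mathcal T,k,\sigma))\ \ge\ \frac13\min\Big\{1,\ \frac ck\,e^{-340n^2\sqrt\sigma\,O}\,\frac{n^{O/5}}{\sqrt m}\Big\}.$$

**Proof** Use the six subtrees as blocks. Use the states $1,\dots,6,\alpha,\mu$, an idle state $\gamma$, and further idle states if $k>9$. Keep $\tau$ and the emissions (2). On the edge into block $i$, state $\alpha$ becomes $i$ with probability $a=\frac12n^{-O/30}$, and state $\mu$ does so with probability $a^2$. All other transitions within the branches copy the state.

For $\theta=0$, draw the states at the tops of the three branches uniformly from the following $k+2$ triples:
$$(b,b,b)\ \text{ for } b\ne\alpha,\qquad(\alpha,\gamma,\gamma),\quad(\gamma,\alpha,\gamma),\quad(\gamma,\gamma,\alpha).$$
For $\theta\le\frac12$, move mass $\theta/(k+2)$ from $(\gamma,\gamma,\gamma)$ to $(\alpha,\alpha,\alpha)$. Let $\mathcal S_\gamma$ and $\mathcal S_*$ be the laws of the leaves given these two triples. The two sides of every edge are independent given a $k$-state variable, so $\mathcal P_\theta\in\mathcal H(\mathcal T,k)$.

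*Conditioning.* The joint table of two top states, multiplied by $k+2$, is the identity apart from the block
$$\begin{pmatrix}\theta&1\\1&2-\theta\end{pmatrix}$$
on $\{\alpha,\gamma\}$. This block has determinant of size at least $1/4$ and spectral norm at most $3$. So the joint table has smallest singular value at least $1/(12(k+2))$.

All state marginals within the branches are at least $1/(2(k+2))$. As in Section 3.2, the CPT of a leaf given an ancestor in its branch has $k$-th singular value at least $\tau/(45\sqrt n)$. Hence every pair of leaves has $\sigma_k(P_{i;j})\ge\tau^2/(45^2n\cdot12(k+2))\ge\sigma$.

*Norm.* Under each of the original $k+2$ triples, the product component with $j$ specified hot blocks has weight at most $n^{O/10-jO/12}$. There are three cases:

- If the triple contains neither $\alpha$ nor $\mu$, then $j\le1$ and the bound exceeds one.
- If it contains $\alpha$, then $j\le2$ and the weight is at most $n^{-jO/30}$.
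- If it is $(\mu,\mu,\mu)$, then $j\le6$ and the weight is at most $n^{-jO/15}$.

Such a component has norm at most $e^{n\tau O/2}n^{-O/2+jO/12}$. Hence $\|\mathcal P_0\|\le64e^{n\tau O/2}n^{-2O/5}$.

*Effect of $\theta$.* We have $\mathcal S_*(z)\ge2^{-6}(1-\tau)^On^{-O/5}$ and $\mathcal S_\gamma(z)\le n^{-O}\le\frac12\mathcal S_*(z)$. So $\|\mathcal S_*-\mathcal S_\gamma\|\ge2^{-7}e^{-2\tau O}n^{-O/5}$.

Finally, (6) with $J=6$ gives $\chi^2(\mathcal P_\theta,\mathcal P_0)\le65\theta^2e^{n\tau O}/(k+2)$. Take $\theta=e^{-n\tau O/2}/(3\sqrt m)$ and apply Lemma 1. ■

### 5.2. Estimators Based on Low Order Marginals

Call an estimator *$\Delta$-local* if it depends only on the empirical marginals of a fixed family of sets of leaves, in which each leaf shares a set with at most $\Delta-1$ other leaves. On a chain, the spectral algorithm with adjacent linker variables uses consecutive triples, so it is $5$-local.

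Let $s$ be the largest number of leaves on the smaller side of an edge. Then $O/3\le s\le O/2$, and $s=\lfloor O/2\rfloor$ for a chain.

**Theorem 10** *Let $n\ge2$ and $\mathcal C=\mathcal L(\mathcal T,2,1/(900n))$. Then $R_m(\mathcal C)\ge\frac13\min\{1,n^{s/4}/(64\sqrt m)\}$. For $\Delta$-local estimators, the risk is at least*
$$\frac13\min\Big\{1,\ \frac{n^{s/2}}{16\,O\,(nO)^{\Delta/2}\sqrt m}\Big\}.$$

The first bound shows that exponential growth already occurs for $n=k=2$ with constant conditioning. The second shows that on chains, for fixed $\Delta$, local estimators need $n^{O/2}$ samples where maximum likelihood needs at most $n^{O/3}$, both up to polynomial factors.

**Proof** Let $p=(1-1/O)e_1+u/O$. Take an edge with $s$ leaves on its left side, and root the tree at its left endpoint with a uniform state. State 1 emits $p$ on the left and $u$ on the right. State 2 does the reverse. States are copied along all hidden edges, except that 1 becomes 2 on the chosen edge with probability $\theta\le\frac12$. With subscripts denoting products over a side,
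$$\mathcal P_\theta=\tfrac{1-\theta}2\,p_L\otimes u_R+\tfrac12\,u_L\otimes p_R+\tfrac\theta2\,p_L\otimes p_R .$$

Since $\|p-u\|_1\ge7/8$, each emission matrix satisfies $\|Ex\|_1\ge\frac15\|x\|_1$. The argument of Section 3.2 then gives $\sigma_2(P_{i;j})\ge1/(15^2\cdot4n)$, so $\mathcal P_\theta\in\mathcal C$. Also
$$\|\mathcal P_\theta\|\le n^{-s/2}+\theta/2,\qquad\|\mathcal P_\theta-\mathcal P_{\theta'}\|\ge|\theta-\theta'|/8 .$$
The second bound comes from the all-ones entry, using $(1-1/O)^O\ge1/3$ and $n^{-(O-s)}\le1/16$.

For the first claim, take $\theta=n^{-s/2}/4$ and $\theta'=\theta+\frac12\sqrt{\theta/m}$. The $\chi^2$ divergence of the mixing weights is at most $1/(4m)$, so Lemma 1 applies.

For the second claim we use Mineka's coupling idea (see Lindvall, 1992). A local estimator sees $\sum_t\Phi(x^t)$, where $\Phi(x)$ lists the indicators of the patterns of $x$ on the chosen sets. Let $Z$ be the sum of $\Phi$ over $m-1$ independent samples, each drawn from $\mathcal P_0$ or $\mathcal P_\theta$. Put $\kappa=(nO)^{-\Delta}$. We show that, for all strings $x,y$,
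$$d_{TV}\big(Z+\Phi(x),\,Z+\Phi(y)\big)\le O/\sqrt{\kappa m}. \tag{9}$$

Suppose first that $x$ and $y$ differ only at leaf $j$. Then $g=\Phi(y)-\Phi(x)$ depends on at most $\Delta$ coordinates, including $j$. Pair each string that agrees with $x$ on these coordinates with the string obtained from it by changing coordinate $j$ to $y_j$.

Both sampling distributions dominate $\frac12u_L\otimes p_R$, and all entries of $u$ and $p$ are at least $1/(nO)$. So we can generate each sample in such a way that, with probability $\kappa$, it is chosen from one of these pairs by a fair coin.

Given everything except the coins, $Z$ is a constant plus $\mathrm{Bin}(K,\frac12)\,g$, where $K\sim\mathrm{Bin}(m-1,\kappa)$. Shifting $\mathrm{Bin}(K,\frac12)$ by one moves it in total variation by its largest atom, which is at most $(K+1)^{-1/2}$. By Jensen's inequality, the expectation of this bound is at most $(\kappa m)^{-1/2}$. Changing one coordinate at a time proves (9).

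Now replace the $m$ samples from $\mathcal P_0$ by samples from $\mathcal P_\theta$, one at a time. The difference $\mathcal P_\theta-\mathcal P_0$ is $\theta/2$ times a difference of two distributions. By (9), the law of the statistic changes in total by at most $m\cdot\frac\theta2\cdot O/\sqrt{\kappa m}$. This equals $1/4$ for $\theta=\sqrt\kappa/(2O\sqrt m)$. Apply Lemma 1. ■

### 5.3. Sample Complexity of Least Squares Linkers

The estimator of Song et al. (2013) is not local, so it needs a separate analysis. At each split it replaces the current matricization $P$ by $(PB)M^*(A^\top P)$. Here $A$ and $B$ sum out all variables except one linker variable on the row and column side respectively, and
$$M^*=(PB)^\dagger\,\big(\Pi_B\,P\,\Pi_A\big)_{(k')}\,(A^\top P)^\dagger. \tag{10}$$
The matrices $\Pi_B$ and $\Pi_A$ are the orthogonal projections onto the column space of $PB$ and the row space of $A^\top P$. The subscript denotes a truncated SVD of rank $k'$.

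We consider chains, split from left to right with adjacent linker variables. This order is of the kind assumed in the proof of their Theorem 4. The first split is $\{1,2\}\,|\,\{3,\dots,O\}$. The second is $\{2,3\}\,|\,\{4,\dots,O\}$, applied to the marginal of $X_2,\dots,X_O$, and so on.

**Theorem 11** *Let $n=k=k'=2$. Let $\mathcal P$ be the equal mixture of two i.i.d. sequences of coin tosses with biases $1/4$ and $3/4$. There is an absolute constant $m_0$ with the following property. If $m_0\le m\le\frac17(8/5)^{O/2}$, then with probability at least $0.9$ the left-to-right decomposition $\widehat{\mathcal Q}$ of the empirical table satisfies*
$$\|\widehat{\mathcal Q}-\mathcal P\|\ge0.1\,\|\mathcal P\|\qquad\text{and}\qquad\|\widehat{\mathcal Q}-\mathcal P\|_1\ge0.03 .$$

This model is a correctly specified hidden Markov model with constant conditioning. The algorithm of Hsu et al. (2009) reaches $\ell_1$ error $\epsilon$ on it with $\mathrm{poly}(O,1/\epsilon)$ samples.

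**Proof** Two samples agree on $X_4,\dots,X_O$ with probability at most $(5/8)^{O-3}$. So with probability at least $0.95$, these suffixes are all distinct. Assume that this happens.

At the first split, every nonzero column of the empirical matrix $\widehat P$ then has a single nonzero entry, equal to $1/m$. The rows of $A^\top\widehat P$ have disjoint supports. Direct multiplication shows that $\widehat P(A^\top\widehat P)^\dagger$ is the map $\phi(x_2)\mapsto\widehat P(x_1|x_2)\phi(x_2)$. The truncation in (10) has no effect, so
$$(\widehat PB)M^*\phi=\Pi_B\big[\widehat P(x_1|x_2)\,\phi(x_2)\big].$$
The same formula, shifted by one position, holds at the second split.

Whatever happens at later splits, all columns of $\widehat Q_{\{1,2,3\};\{4,\dots,O\}}$ lie in the range $\widehat V$ of the composition of these two maps. The formulas for the two maps involve only the empirical table of $X_1,\dots,X_4$, and they are continuous near its population value.

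Code the symbols as $\pm1$, and put $f=1+x_1x_2/4$ and $g=x_1+x_2$. At the population value, $\Pi_B$ projects onto $\operatorname{span}\{f,g\}$, and $P(x_1|x_2)=f/2$. The first map therefore sends $1$ to $f/2$, and $x_2$ to $\frac58\,g/2$. The range of the composition is $V_{5/8}$, where
$$V_\lambda=\operatorname{span}\{\,f+\lambda gx_3/4,\ \ fx_3+\lambda g\,\}.$$
The columns of the true matricization lie in $V_1$.

The four functions $f,\ gx_3,\ fx_3,\ g$ are orthogonal. So the two principal angles between $V_1$ and $V_\lambda$ have squared sines
$$\frac{ab(1-\lambda)^2}{(a+b)(a+\lambda^2b)},\qquad(a,b)=(\tfrac{17}{16},\tfrac18)\ \text{ and }\ (\tfrac{17}{16},2).$$
For $\lambda=5/8$ both exceed $0.014$, so both sines exceed $0.11$.

The law of $X_1,\dots,X_4$ does not depend on $O$. Hence, for $m\ge m_0$ and outside a further event of probability $0.05$, every $v\in V_1$ has distance at least $0.1\|v\|$ from $\widehat V$. Applying this to each column proves the first bound. Applying it to the sum of the columns, which has norm at least $8^{-1/2}$, proves the second. ■

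### 5.4. Approximation Guarantee

Theorems 4 and 5 of Song et al. (2013) concern exact input. They assume that $\operatorname{rank}(PB)=\operatorname{rank}(A^\top P)=\operatorname{rank}(P)$ at every split. They state that the squared error is at most $d$ times the largest squared error of a best rank-$k'$ approximation to a matricization, and hence at most $d$ times the optimum. Here $d$ is the number of edges. The following example contradicts both statements for large $O$.

**Theorem 12** *Let $\mathcal T$ be a chain with $O\ge12$, and let $n\ge2$, $k=2$ and $k'=1$. Put $w=1/(2n^2)$ and $\mathcal P=w\,e_1^{\otimes O}+(1-w)u^{\otimes O}$. The rank assumption holds at every split, but the left-to-right decomposition $\mathcal Q$ satisfies*
$$\|\mathcal P-\mathcal Q\|^2\ \ge\ \frac{n^{O-4}}{144}\ \min_{\mathcal Q^*\in\mathcal H(\mathcal T,1)}\|\mathcal P-\mathcal Q^*\|^2 .$$

**Proof** Every matricization of every marginal of $\mathcal P$ with two nonempty sides has rank two. So the rank assumption holds, and each split computes a best rank-one approximation of the current matrix. The minimum in the statement is positive. It is at most $n^{-O}$, as we see by taking $\mathcal Q^*=we_1^{\otimes O}$.

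The last internal split acts on the marginal of the last four leaves. Its matricization is $w(aa'^\top+t\,bb'^\top)$, where $a,a'$ are point masses, $b,b'$ are constant unit vectors, and $t=2(1-w)>1$. Let $v$ be a top right singular vector, and put $x=\langle v,a'\rangle$ and $y=\langle v,b'\rangle$.

The vector $v$ maximizes $x^2+t^2y^2+2t\langle a,b\rangle xy$ over the unit sphere. The reflection that exchanges $a'$ and $b'$ also exchanges $x$ and $y$. Since $t>1$, maximality forces $x^2\le y^2$. Therefore
$$x^2\le\frac{x^2+y^2}2\le\frac{1+\langle a',b'\rangle}2\le\frac{1+2^{-1/2}}2<\frac89 .$$

The output $\mathcal Q$ has $v$ as its factor on the last two modes, so applying $I-vv^\top$ to those modes annihilates it. Hence
$$\|\mathcal P-\mathcal Q\|\ge w\sqrt{1-x^2}-n^{-O/2}\ge\frac w3-n^{-O/2}\ge\frac1{12n^2}.$$

If the recursion goes on to split the leaf edges as well, apply the same argument to the split of $X_O$ from the last triple marginal. There $t=2\sqrt n(1-w)>1$ and $\langle a',b'\rangle=n^{-1/2}$, so the same bounds hold. ■

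The step that fails is inequality (9) of Song et al. It bounds the error of the later splits by the truncation errors of the original tensor. Those splits act on marginals, and marginalization can change which component has the largest Frobenius norm. The hierarchical SVD compresses by orthogonal projections instead, and it does achieve the factor $d$ (Grasedyck, 2010; Oseledets, 2011).

## 6. Conclusions

In relative Frobenius norm, an error of the form $c^Om^{-1/2}$ is intrinsic to latent tree models. For $8\le k\le n$ and a sufficiently small inverse polynomial conditioning threshold, the optimal base is $n^{1/6}$ on every trivalent tree. The hierarchical rank relaxation and the restriction to local marginals can each force a larger base.

Several questions remain. For $2\le k\le7$, and for a fixed constant threshold $\sigma$, our upper and lower bounds do not match. We do not know whether the base $n^{1/5}$ in Theorem 9 is optimal. Our upper bound uses exact maximum likelihood, and we do not know whether its rate can be attained in time polynomial in the sample size.
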